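# Pseudo tree depth exceeds treewidth in graphical models of bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

On a strictly positive graphical model, linear-space AND/OR search takes time exponential in the least pseudo tree depth $m^*$ (the treedepth) of the primal graph. Full caching lowers the exponent to the treewidth $w^*$. This paper asks how close the two parameters can be. We prove that $m^*\ge(1+(2^{29}\Delta)^{-\Delta})\,w^*$ for every connected graph of maximum degree at most $\Delta$, where $\Delta\ge3$. A construction shows that, for large treewidth, the best possible factor is $1+\Delta^{-(1+o(1))\Delta}$ as $\Delta\to\infty$. As a consequence, the least possible difference $m^*-w^*$ falls from a power of $w^*$ to $O(\log w^*)$ at degree $(1+o(1))\ln w^*/\ln\ln w^*$. A constant-factor gap also holds for connected graphs that exclude a subdivision of a fixed clique, such as planar graphs. Both lower bounds persist for search along a static pseudo tree whose caches range over a sufficiently small constant fraction of $w^*$ variables.

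*Keywords:* AND/OR search; Graphical models; Pseudo trees; Treedepth; Treewidth; Caching

## 1. Introduction

Search algorithms for graphical models can use the primal graph in two ways. They can solve independent subproblems separately, and they can store the values of subproblems that recur. The AND/OR search spaces of Dechter and Mateescu [1], which build on the pseudo trees of Freuder and Quinn [2], attach a graph parameter to each choice. Decomposition alone is governed by the least pseudo tree depth $m^*$, caching alone by the pathwidth $pw^*$, and their combination by the treewidth $w^*$. For a connected graph on $n\ge2$ vertices,

$$w^*\le pw^*<m^*=O(w^*\log n). \tag{1}$$

The linear-space guarantee in [1] comes from the right end of (1). The left end leaves room for a much better outcome. If $m^*$ is close to $w^*$, linear-space search nearly meets the treewidth bound, and memory is of little use. This happens for cliques. We ask whether it can happen for any network of large treewidth in which each variable has few neighbors.

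In this paper we show that it cannot. Every connected graph of maximum degree at most $\Delta\ge 3$ satisfies
$$m^*-w^*\ \ge\ w^*/(2^{29}\Delta)^{\Delta}.$$
Caches over $i$ variables can lower this bound by at most $i$. So on every strictly positive model of bounded degree and large treewidth, the algorithm AO($i$) of [1] needs $i=\Omega(w^*)$ to reach the time exponent of full caching. The rapid decay in $\Delta$ is unavoidable: we construct graphs with $m^*-w^*\le\Delta^{-(1-o(1))\Delta}w^*$ for large $w^*$. We also prove a constant-factor gap with no bound on the degree, provided that a subdivision of some fixed clique is excluded.

The inequalities (1) appear in Bodlaender et al. [3]. Later work sharpened the right end [4] and described the graphs in which $m^*$ is far larger than $w^*$ [5,6]. At the left end, constant-factor gaps are known for particular families such as square grids [7]. We know of no earlier such bound for all graphs of bounded degree, or for all planar graphs. Our lower bounds start from the duality theorem of Seymour and Thomas [8] and a splitting step of the kind used for lean tree decompositions [9]. Our construction borrows from superconcentrators the idea of combining dispersers with one gadget for each scale [10].

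Section 2 fixes terminology, and Section 3 defines the caching schemes we study. Section 4 gives the lower bound for bounded degree and Section 5 the matching construction. Section 6 treats excluded subdivisions. Section 7 compares the results with related work, and Section 8 concludes. The proofs are collected in Appendix A.

## 2. Preliminaries

*Notations.* $G=(V,E)$ is a finite, simple, connected graph with $n\ge2$ vertices. It is the primal graph of a model: the vertices are the variables, and two are adjacent when they share a function. A vertex set is *connected* if it is nonempty and induces a connected subgraph.

**Definition 1** *(pseudo tree, context).* A *pseudo tree* of $G$ is a rooted tree $\mathcal T$ on $V$ in which one end of each edge of $G$ is an ancestor of the other. Its *depth* is the largest number of vertices on a path from the root. The least depth is $m^*$, which is the treedepth of $G$. The *context* $pa_X$ is the set of proper ancestors of $X$ that are adjacent in $G$ to $X$ or to a descendant of $X$.

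If $Y$ is the parent of $X$, then $pa_X\subseteq pa_Y\cup\{Y\}$.

**Definition 2** *(tree decomposition).* A *tree decomposition* assigns a set of vertices, called a cluster, to each node of a tree. Each edge of $G$ must lie in a cluster, and the nodes whose clusters contain a given vertex must form a subtree. The *treewidth* $w^*$ is the least possible size of the largest cluster, minus one.

**Definition 3** *(separation outside a set).* Let $A,B\subseteq S\subseteq V$ with $A\cap B=\emptyset$. A set $Z\subseteq V\setminus S$ *separates $A$ from $B$ outside $S$* if every path from $A$ to $B$ with no interior vertex in $S$ has an interior vertex in $Z$. In particular, no edge joins $A$ to $B$.

A *bramble* is a family of connected sets, any two of which have a connected union.

**Theorem 4.** [8] *$G$ has a bramble such that every vertex set meeting all its members has at least $w^*+1$ vertices.*

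### 2.1. AND/OR search

We need the following facts from [1]. Search along $\mathcal T$ expands an OR node for a variable $X$ into one AND node for each consistent value. Below an AND node, the children of $X$ are solved separately. The depth-first algorithm AO($i$) stores the value of an OR node for $X$, indexed by the assignment to $pa_X$, whenever $|pa_X|\le i$.

Some pseudo tree has all contexts of size at most $w^*$. With domains of size $k$, full caching along it generates at most $nk^{w^*+1}$ AND nodes.

All statements about running time concern summation tasks on strictly positive models whose domains have size $k$. No branch of such a model is pruned.

## 3. Caching schemes

Without caching, search generates one AND node for $X$ for each assignment to $X$ and its ancestors. With full caching, it generates one for each assignment to $pa_X\cup\{X\}$. The following definition describes intermediate policies.

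**Definition 5** *(caching scheme).* Let $i\ge0$ be an integer. An *$i$-bounded caching scheme* consists of a pseudo tree $\mathcal T$ and a *key* $K(X)\subseteq V$ for each node $X$. The key of the root contains only the root. If $X$ has parent $Y$, then:

1. $pa_X\cup\{X\}\subseteq K(X)\subseteq K(Y)\cup\{X\}$;
2. for each $z\in K(Y)\setminus K(X)$, at most $i$ vertices of $K(X)\cap K(Y)$ are descendants of $z$.

The *exponent* of the scheme is $d=\max_X|K(X)|$.

Dropping $z$ from the key means that values at $X$ are reused across assignments to $z$. The table that holds them is indexed by the key variables assigned after $z$, and condition 2 bounds their number. Earlier key variables are not counted, since the table can be purged when they change, as in [11,12].

**Proposition 6** *(basic properties).*

1. *The keys of a scheme form a tree decomposition on $\mathcal T$. Hence $d\ge w^*+1$.*
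2. *There is a $0$-bounded scheme of exponent $m^*$.*
3. *For each pseudo tree, there is an $i$-bounded scheme such that AO($i$) generates exactly $k^{|K(X)|}$ AND nodes for each variable $X$.*

## 4. A lower bound for graphs of bounded degree

**Example 7.** A clique has $m^*=w^*+1$. If each edge of $K_h$ is subdivided once, the resulting graph has average degree below 4, and yet $w^*\ge h-1$ and $m^*\le h+1$. A bound on the average degree therefore forces no constant-factor gap.

A bound on the maximum degree does force one.

**Theorem 8** *(bounded degree).* *Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge3$, and let $\varepsilon=(2^{29}\Delta)^{-\Delta}$. Every $i$-bounded caching scheme of exponent $d$ satisfies*
$$d+i\ge(1+\varepsilon)w^*.$$
*In particular, $m^*\ge(1+\varepsilon)w^*$.*

Together with Proposition 6, this gives:

**Corollary 9.** *On a strictly positive model with such a primal graph and domains of size $k$, AO($i$) generates at least $k^{(1+\varepsilon)w^*-i}$ AND nodes along every pseudo tree.*

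The rest of this section develops the tools for the proof. Propositions 10, 12 and 13 hold for any $i$-bounded scheme, with no assumption on degrees.

### 4.1. The central key

**Proposition 10** *(central key).* *There is a node $X_0$ whose key $S=K(X_0)$ has size $s\ge w^*+1$ and the following property. If $Z$ separates $A$ from $B$ outside $S$, then*
$$\min(|A|,|B|)\le|Z|+s-w^*-1.$$

Fix such a node. To show that $d$ exceeds $w^*$ by much, we look for two large subsets of $S$ that are cheap to separate.

We say *inward* and *outward* for the directions in $\mathcal T$ toward and away from $X_0$. The words parent, child, ancestor and descendant keep their original meaning. For a connected set $C\subseteq V$, let $\mathcal T_C$ be the subtree of nodes whose keys meet $C$.

### 4.2. Levels and zones

Each key lies on a path from the root, and we list its vertices in that order. For $0\le t\le s$, let $L_t$ consist of the last $t$ vertices of $S$, and let $P_t=S\setminus L_t$.

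**Definition 11** *(level, step).* The *level* $\ell(Y)$ of a node $Y$ is the least $t$ such that $P_t$ is an initial segment of every key on the tree path from $X_0$ to $Y$. A *step* is an edge of $\mathcal T$ whose ends have different levels.

Thus $\ell(X_0)=0$, and levels never decrease outward. The next proposition bounds the cost of cutting the tree at a node or at a step.

**Proposition 12** *(cost of a cut).*

1. *$|K(Y)\setminus S|\le d-s+\ell(Y)$ for every node $Y$.*
2. *If $YY'$ is a step with $\ell(Y)<\ell(Y')=t$, then $K(Y)\cap K(Y')$ has at most $i$ vertices outside $P_t$.*
3. *Let $1\le t\le s$, and let $Q$ be a component of the forest of nodes of level at least $t$. The keys of $Q$ together contain at most $i$ vertices of $L_t$.*

**Proposition 13** *(zones).* *For every set $M$ of nodes, there is a set $F$ of at most $|M|$ steps such that nodes of $M$ in the same component of $\mathcal T-F$ have the same level. Call these components* zones, *and put*
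$$Z_0=\bigcup_{YY'\in F}\big(K(Y)\cap K(Y')\big)\setminus S.$$
*Then $|Z_0|\le i|M|$. If a connected set $C$ avoids $S\cup Z_0$, then $\mathcal T_C$ lies in one zone.*

### 4.3. Choosing a scale

The idea is easiest to see without caching. A subtree hanging $t$ vertices above the bottom of $S$ has depth at most about $t$, so it is cheap to cut when $t$ is much smaller than a scale $\lambda$. When $t\ge\lambda$, it has no neighbor in $L_\lambda$. It is therefore an obstacle at only a few scales.

Each vertex of $S$ touches at most $\Delta$ such subtrees, so one of $O(\Delta)$ geometrically spaced scales is cheap for it. At that scale we divide the edges of $G$ into $O(\Delta^2)$ groups, each touching a small part of $L_\lambda$. By pigeonhole, a fraction $O(\Delta)^{-\Delta}$ of $S$ has all its edges in the same $\Delta$ groups. These vertices can be cut off cheaply from half of $L_\lambda$.

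## 5. Graphs on which caching saves little

**Theorem 14** *(construction).* *There are constants $C$ and $\Delta_0$ with the following property. For all integers $\Delta\ge\Delta_0$ and $s\ge2$, some connected graph of maximum degree at most $\Delta$, with at most $(\Delta+1)s^2$ vertices, satisfies*
$$s-\Big(\frac{C\ln^2\Delta}{\Delta}\Big)^{\Delta}s-C\ln^2\Delta\ \le\ w^*\ <\ m^*\ \le\ s+\log_2s+1.$$

### 5.1. Building the graph

We start from an ordered set $S$ of $s$ vertices, with $L_t$ and $P_t$ defined as before. We link its subsets through gadgets shallow enough to hang from a chain on $S$. The following criterion says how much linkage suffices.

**Proposition 15** *(linkage criterion).* *Let $S\subseteq V$ and let $x_0\ge1$ be an integer. Suppose that for every $x\ge x_0$, separating two disjoint $x$-element subsets of $S$ outside $S$ takes at least $3x$ vertices. Then $w^*\ge|S|-3x_0$.*

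For large $\Delta$, set
$$\rho=\lceil e^{\ln^2\Delta}\rceil,\qquad q=\lceil\Delta/\ln\Delta\rceil,\qquad r=\Delta-6q,\qquad\eta=\lceil3\ln^2\Delta\rceil,$$
$$\sigma=r^{15}(2\eta/r)^r,\qquad y_0=\eta+\lceil\sigma s\rceil.$$

Take $r$ copies of $[0,1)$, and give each vertex of $S$ one point in each copy. A subset of $S$ *hits* an interval if one of its points lies there, and *misses* it otherwise.

**Proposition 16** *(well-spread points).* *For large $\Delta$, the points can be chosen so that the following holds for every integer $y$ with $y_0\le y\le s$. Divide each copy into $N=\lceil6y/\eta\rceil$ equal intervals, called cells. Then:*

1. *every $y$-element subset of $L_{\min(s,\,2\rho^2y)}$ misses fewer than $\eta N$ of the $rN$ cells;*
2. *every $y$-element subset of $S$ hits more than $2\eta N$ cells.*

**Definition 17** *(the graph $G_{\Delta,s}$).* For $0\le j\le q$, let $\kappa_j=\lceil s/\rho^j\rceil$ and $t_j=\min(s,\rho\kappa_j)$. Add the following disjoint gadgets to the independent set $S$.

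1. For each copy of $[0,1)$, add a path with one vertex for each $v\in S$, in the order of the points of Proposition 16. Join that vertex to $v$.
2. For each $j\ge1$ with $t_j<s$, add six grids. Each has $\kappa_j$ rows and one column for each $v\in P_{t_j}$. Join the top of that column to $v$.

The grids at scale $j$ link sets of size up to $\kappa_j$, but they do not reach the last $t_j$ vertices of $S$. The paths handle sets that are concentrated there.

### 5.2. The optimal factor and the degree threshold

Theorems 8 and 14 agree in the leading term of the exponent.

**Corollary 18.**

1. *Let $\gamma(\Delta)$ be the limit, as $W\to\infty$, of the infimum of $m^*/w^*$ over connected graphs with maximum degree at most $\Delta$ and $w^*\ge W$. Then $\gamma(\Delta)=1+\Delta^{-(1+o(1))\Delta}$ as $\Delta\to\infty$.*
2. *Fix $\alpha>0$. Consider connected graphs with $w^*\ge W$ and maximum degree at most $\alpha\ln W/\ln\ln W$. As $W\to\infty$, the least value of $m^*-w^*$ among them is $W^{1-\alpha+o(1)}$ if $\alpha<1$, and $O(\log W)$ if $\alpha>1$.*

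Below the threshold, the AND/OR tree of every strictly positive model exceeds $k^{w^*}$ by a factor exponential in a power of $W$. Above it, there are graphs on which linear-space search generates only $k^{w^*}\mathrm{poly}(w^*)$ nodes for fixed $k$.

## 6. Graphs with an excluded subdivision

The degree bound can be replaced by a condition that allows vertices of large degree.

**Definition 19** *($a$-sparse graph).* $G$ is *$a$-sparse* if the following holds for every $U\subseteq V$ and every family $\mathcal C$ of pairwise disjoint connected subsets of $V\setminus U$. There are at most $a(|U|+|\mathcal C|)$ pairs $(u,C)\in U\times\mathcal C$ in which $u$ has a neighbor in $C$.

**Proposition 20.** *Planar graphs are $2$-sparse. Graphs containing no subdivision of $K_h$ are $10h^2$-sparse.*

In an $a$-sparse graph, a set $L$ may have many attached components, but they can be merged into few. The proof adapts a neighborhood-counting argument from kernelization [13].

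**Proposition 21** *(merging).* *Let $G$ be $a$-sparse, where $a\ge2$ is an integer. Let $L\subseteq V$ and $\theta\ge4a+1$. Let $\mathcal C$ be a family of pairwise disjoint connected subsets of $V\setminus L$, each with between $1$ and $\theta$ neighbors in $L$.*

*Then the members of $\mathcal C$ and the single vertices of $L$ can be merged into at most $(2a+1)|L|$ disjoint connected sets $D$ such that*
$$|Q_D|\le\theta\quad\text{for each }D,\qquad\sum_D|Q_D|\le5a^2|L|.$$
*Here $Q_D$ consists of $D\cap L$ and the neighbors in $L$ of $D\setminus L$.*

**Theorem 22** *($a$-sparse graphs).* *Let $G$ be $a$-sparse, where $a\ge2$ is an integer. Every $i$-bounded caching scheme of exponent $d$ satisfies $d+i\ge(1+a^{-201a})w^*$.*

Propositions 6 and 20 now give:

**Corollary 23.** *Every connected graph with no subdivision of $K_h$ satisfies $m^*\ge(1+h^{-O(h^2)})w^*$.*

A class closed under topological minors either omits some clique or contains all graphs. So the connected members of such a class have a constant-factor gap exactly when it is not the class of all graphs.

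## 7. The gap and other results

### 7.1. Relationship with OR search

Treewidth cannot be replaced by pathwidth in Theorem 8. The complete ternary tree with $h+1$ levels has maximum degree 4, pathwidth $h$ [14], and $m^*=h+1$. Square grids also have maximum degree 4 and satisfy $pw^*=w^*$. Each of the first two inequalities in (1) can thus be tight at bounded degree. Theorem 8 shows that they cannot both be nearly tight on one such graph of large treewidth.

### 7.2. Relationship with random models

Table 2 of [1] reports heuristic pseudo tree depths above the widths on random networks. Perarnau and Serra [15] proved that both $w^*$ and $m^*$ are linear in $n$, with high probability, for random regular graphs of fixed degree at least 3. By Theorem 8, their difference is linear too. On these graphs no better heuristic can close the gap.

### 7.3. Relationship with space bounds and monotone computation

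Chen et al. [16] prove space lower bounds for dynamic programming on specially constructed graphs. Deeds et al. [12] compare classes of pseudo tree plans and separate them by examples. Our lower bounds concern a restricted class of algorithms, but they apply to every graph satisfying the sparsity condition.

Komarath, Pandey and Rahul [17] study the polynomial that enumerates homomorphisms from a fixed connected graph into $K_k$. They show that its monotone circuit complexity is $\Theta(k^{w^*+1})$ and its monotone formula complexity is $\Theta(k^{m^*})$. By Corollary 23, these exponents differ by a constant factor for every pattern of sufficiently large treewidth that excludes a subdivision of a fixed clique.

## 8. Conclusions

On a strictly positive model whose primal graph has large treewidth and bounded degree, or excludes a fixed clique subdivision, no choice of pseudo tree gives linear-space AND/OR search the exponent of full caching. Caches over $o(w^*)$ variables do not suffice either. For maximum degree $\Delta$, the least relative gap is $\Delta^{-(1+o(1))\Delta}$.

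The running-time bounds do not cover pruning by determinism, dynamic orderings, or merging based on the numerical values of the functions. The constants are not optimized and are too small for numerical use. The best factors for cubic and for planar graphs remain open. For graphs with no subdivision of $K_h$, our bounds place the least relative gap between $h^{-O(h^2)}$ and $h^{-(1-o(1))h}$.

## Appendix A. Proofs

**Proof of Proposition 6** (basic properties). (1) An edge of $G$ lies in the key of its lower end. If $v\in K(X)$ and $v\ne X$, then $v$ is in the key of the parent of $X$. Hence the nodes whose keys contain $v$ form a subtree with top node $v$.

(2) Take a pseudo tree of depth $m^*$, and let $K(X)$ consist of $X$ and all its ancestors.

(3) Put $K(X)=pa_X\cup\{X\}$ if $|pa_X|\le i$. Otherwise put $K(X)=K(Y)\cup\{X\}$, where $Y$ is the parent of $X$. Condition 1 follows by induction from $pa_X\subseteq pa_Y\cup\{Y\}$. A vertex is dropped only in the first case, where $|K(X)\cap K(Y)|\le i$, so condition 2 holds.

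By induction from the root, the AND nodes generated for $X$ correspond bijectively to the assignments to $K(X)$. If $X$ is not cached, each AND node for $Y$ produces $k$ of them. If $X$ is cached, every assignment to $pa_X\subseteq K(Y)$ is reached and is expanded exactly once. ∎

**Proof of Proposition 10** (central key). Take the bramble of Theorem 4. Any two members intersect or are joined by an edge, so their subtrees $\mathcal T_C$ intersect. Pairwise intersecting subtrees of a tree have a common node $X_0$. Its key $S$ meets every member, so $s\ge w^*+1$.

Suppose that a member $C_1$ avoids $(S\setminus A)\cup Z$ and a member $C_2$ avoids $(S\setminus B)\cup Z$. Then $C_1$ meets $A$ and $C_2$ meets $B$. A shortest path from $A$ to $B$ within the connected set $C_1\cup C_2$ has no interior vertex in $S\cup Z$, a contradiction. Hence one of the two sets meets every member, and $w^*+1\le s-\min(|A|,|B|)+|Z|$. ∎

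**Proof of Proposition 12** (cost of a cut). (1) The key $K(Y)$ has at most $d$ vertices and contains the $s-\ell(Y)$ vertices of $P_{\ell(Y)}$.

(2) Let $v$ be the first vertex of $L_t$. The key $K(Y)$ begins with $P_t$ followed by $v$. The key $K(Y')$ begins with $P_t$, but $v$ does not come next.

Suppose that $Y'$ is a child of $Y$. Since $K(Y')\subseteq K(Y)\cup\{Y'\}$ and $Y'$ lies below $v$, we have $v\notin K(Y')$. All vertices of $K(Y)\cap K(Y')$ outside $P_t$ are descendants of $v$, and condition 2 applies with $z=v$.

Suppose that $Y'$ is the parent of $Y$. If $v=Y$, the intersection of the two keys is $P_t$. Otherwise $v\in K(Y')$, so $K(Y')$ has a vertex $z$ after $P_t$ and before $v$. This vertex is not in $K(Y)$, and all vertices of $K(Y)\setminus P_t$ are its descendants. Condition 2 applies again.

(3) The component $Q$ is joined to the rest of the tree by a single step, whose outer end has some level $t'\ge t$. A vertex of $S=K(X_0)$ that occurs in a key of $Q$ occurs at both ends of this step. Since $L_t\cap P_{t'}=\emptyset$, part (2) gives the claim. ∎

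**Proof of Proposition 13** (zones). While some component contains two nodes of $M$ with different levels, delete a step on the path between them. Each deletion increases the number of components that meet $M$, so $|F|\le|M|$. Proposition 12(2) gives $|Z_0|\le i|M|$.

If $v\notin S\cup Z_0$, then $\mathcal T_{\{v\}}$ contains no edge of $F$ and so lies in one zone. The subtrees of adjacent vertices share a node. This proves the last claim. ∎

**Proof of Theorem 8** (bounded degree). Let $g=d-w^*+i\ge1$, and suppose that $w^*>(2^{29}\Delta)^\Delta g$. Put
$$J=16\Delta,\qquad\lambda_j=2^{j+8}\Delta^3g,\qquad\theta_j=\frac{\lambda_j}{4\Delta}\qquad(1\le j\le J).$$
Since $2^{12}\Delta^4\le2^{7\Delta}$ for $\Delta\ge3$, and $55<2^6$, we have
$$J(55\Delta)^\Delta\lambda_J=2^{12}\Delta^4(55\cdot2^{16}\Delta)^\Delta g\le(2^{29}\Delta)^\Delta g<s. \tag{2}$$

*Marks.* The *home* of an edge of $G$ is its lower end, viewed as a node of $\mathcal T$. The key of the home contains both ends. At scale $j$, the weight of an edge is the number of its ends in $L_{\lambda_j}$. The weight of a node is the total weight of the edges with that home. The whole tree has weight at most $\Delta\lambda_j=4\Delta^2\theta_j$, and each node has weight at most $2\Delta\le\theta_j$.

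Process the nodes inward. Mark a node if it, together with the unmarked nodes reachable from it by outward paths through unmarked nodes, has weight more than $\theta_j$. These sets are disjoint for different marks, so there are fewer than $4\Delta^2$ marks. Each component of unmarked nodes has weight at most $\theta_j$.

By Proposition 12(3), each component of nodes of level at least $\lambda_j$ has weight at most $i\Delta\le\theta_j$. Such a component contains everything outward of its nodes, so it contains no mark.

Add to the marks every node at which the inward paths of two marks first meet. This at most doubles their number, and the resulting set $M_j$ is closed under the same operation. Thus $|M_j|<8\Delta^2$, and every node of $M_j$ has level below $\lambda_j$.

Apply Proposition 13 to $M=\bigcup_jM_j$. We obtain $F$ and $Z_0$, with $|Z_0|\le128\Delta^3i$.

*Groups.* At scale $j$, a *piece* is a single node of $M_j$ or a component of $\mathcal T-F-M_j$. Every piece has weight at most $\theta_j$. A node of $M_j$ is its own only *gate*. The gates of any other piece are its neighbors in $\mathcal T-F$. In both cases the gates belong to $M_j$ and lie in the zone of the piece.

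By closure, an unmarked piece has at most one inward and one outward gate. If it has both, the inward gate is the first node of $M_j$ strictly inward of the outward one. So there are at most $2|M_j|+1\le16\Delta^2$ different sets of gates.

Pack pieces with the same set of gates into *groups*, closing a group as soon as its weight reaches $\theta_j$. Each group has weight at most $2\theta_j$. There are at most $4\Delta^2$ closed groups, and at most one unfinished group for each set of gates. Hence there are at most $20\Delta^2$ groups.

*Scales.* For an edge $f$ of $G$, let $t(f)$ be the common level of the nodes of $M$ in the zone of its home, or $0$ if there are none. For a vertex $u$, put
$$c_j(u)=\sum_{f\ni u,\ t(f)<\lambda_j}2t(f).$$
The scales double, so $\sum_{j:\lambda_j>t}t/\lambda_j\le2$ for every $t\ge0$. Therefore $\sum_jc_j(u)/\lambda_j\le4\Delta$, and we can choose a scale $j(u)$ with $c_{j(u)}(u)\le\lambda_{j(u)}/4$.

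The *type* of $u$ consists of $j(u)$ and the set of groups, at that scale, containing the homes of its edges. A set of at most $20\Delta^2$ elements has at most $(20e\Delta)^\Delta\le(55\Delta)^\Delta$ subsets of size at most $\Delta$. By (2), $|P_{\lambda_J}|\ge s/2$, and some set $A\subseteq P_{\lambda_J}$ of at least $\lambda_J/2$ vertices has a single type. Let $j$ be its scale and let $\lambda=\lambda_j$.

*The separation.* Call the groups of this type *red*, and call an edge red if its home is in a red group. All edges at $A$ are red. The red edges have total weight at most $2\Delta\theta_j=\lambda/2$. So the set $B$ of vertices of $L_\lambda$ with no red edge has size at least $\lambda/2$.

Let $Z$ be the union of $Z_0$ and the sets $K(Y)\setminus S$ over all gates $Y$ of red groups. Consider a path from $A$ to $B$ with no interior vertex in $S$. Its first edge is red and its last is not, so some interior vertex $v$ lies on edges of both kinds. Then $\mathcal T_{\{v\}}$ contains a tree edge leaving a red piece. Either this tree edge is in $F$, or one of its ends is a gate of that piece. In both cases $v\in Z$. Thus $Z$ separates $A$ from $B$ outside $S$.

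Fix $u\in A$. Each red group contains the home of an edge $f$ at $u$, and distinct groups give distinct edges. The group has at most two gates. If it has any, they have level $t(f)$, and $t(f)<\lambda$. By Proposition 12(1),
$$|Z|\le128\Delta^3i+2\Delta(d-s)+c_j(u).$$
The numbers $i$, $d-s$ and $s-w^*-1$ are nonnegative and sum to $g-1$. Proposition 10 therefore gives
$$\frac\lambda2\le|Z|+s-w^*-1<128\Delta^3g+\frac\lambda4\le\frac\lambda2,$$
a contradiction. The bound on $m^*$ follows from Proposition 6(2). ∎

**Proof of Proposition 15** (linkage criterion). Call $R\subseteq V$ *small* if $|R|\le|S|-3x_0$. For a small $R$, put $p=|S\setminus R|$. Then $p\ge3x_0$ and $|R\setminus S|\le p-3x_0<p$.

Suppose that no component of $G-R$ contains more than $2p/3$ vertices of $S$. Then the components can be split into two classes, each containing at least $p/3\ge x_0$ vertices of $S$. The set $R\setminus S$ separates these two subsets outside $S$, so $|R\setminus S|\ge p$, a contradiction. Hence a unique component $\beta(R)$ contains more than $2p/3$ vertices of $S$.

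If a small set $R'$ is obtained by adding one vertex to $R$, then $\beta(R')$ meets $\beta(R)$, because $2p/3+2(p-1)/3\ge p$. It follows that $\beta(R')\subseteq\beta(R)$ for all small sets $R\subseteq R'$.

Suppose now that $w^*<|S|-3x_0$. Take a pseudo tree whose contexts have size at most $w^*$, so that every set $pa_Y\cup\{Y\}$ is small. Write $V_Y$ for the vertex set of the subtree at $Y$. Choose a deepest $Y$ with $\beta(pa_Y)\subseteq V_Y$; the root has this property.

The connected set $\beta(pa_Y\cup\{Y\})$ lies in $V_Y\setminus\{Y\}$, and hence in $V_{Y'}$ for some child $Y'$. Since $pa_{Y'}\subseteq pa_Y\cup\{Y\}$, the set $\beta(pa_{Y'})$ meets $V_{Y'}$. But $pa_{Y'}$ contains all neighbors of $V_{Y'}$ outside $V_{Y'}$. So $\beta(pa_{Y'})\subseteq V_{Y'}$, contradicting the choice of $Y$. ∎

**Proof of Proposition 16** (well-spread points). For large $\Delta$ we have $\eta\ge3$, $r\ge\max(2\eta,4e)$ and $8e\rho^2r^7\le e^\eta$. Choose all points independently and uniformly, and fix $y\ge y_0$. Since $y\ge\eta$, we have $6y\le\eta N\le7y$. So there are at most $(er/\eta)^{\eta N}\le r^{7y}$ sets of $\eta N$ cells, and similarly at most $r^{14y}$ sets of $2\eta N$ cells. For a set of cells, let $\delta_l$ be the fraction of copy $l$ that it covers.

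(1) For a set of $\eta N$ cells, $\sum_l\delta_l=\eta$. A fixed $y$-element set misses all of them with probability $\prod_l(1-\delta_l)^y\le e^{-\eta y}$. At most $(2e\rho^2)^y$ vertex sets need to be considered. So (1) fails with probability at most $(2e\rho^2r^7e^{-\eta})^y\le4^{-y}$.

(2) For a set of $2\eta N$ cells, $\sum_l\delta_l=2\eta$. By the inequality of arithmetic and geometric means, all points of a fixed $y$-element set fall in these cells with probability $\prod_l\delta_l^y\le(2\eta/r)^{ry}$. Since $y\ge\sigma s$, (2) fails with probability at most
$$\Big(\frac{es}{y}\,r^{14}(2\eta/r)^r\Big)^y\le(e/r)^y\le4^{-y}.$$

The total failure probability is at most $2\sum_{y\ge1}4^{-y}<1$. With probability one the points are also distinct. ∎

**Proof of Theorem 14** (construction). Take $G=G_{\Delta,s}$. It is connected and has at most $(\Delta+1)s^2$ vertices. Vertices of $S$ have degree at most $r+6q=\Delta$, and all others have degree at most 4.

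*Depth.* A grid with both sides at most $\kappa$ has a pseudo tree of depth at most $4\kappa$: put a middle row and a middle column on a chain, and recurse on the remaining parts. For a grid at scale $j$, first remove middle columns recursively until each part has at most $\kappa_j$ columns. This gives depth at most
$$\kappa_j\big(\lceil\log_2(s/\kappa_j)\rceil+4\big)\le\kappa_j(q\log_2\rho+5)\le\rho\kappa_j=t_j$$
for large $\Delta$.

Put $S$ on a chain in its given order. Hang the pseudo tree of each grid at scale $j$ from the last vertex of $P_{t_j}$. Hang a balanced pseudo tree of each path from the last vertex of $S$. The result is a pseudo tree of depth at most $s+\log_2s+1$.

*Treewidth.* We verify the hypothesis of Proposition 15 with $x_0=2y_0$. Let $|A|=|B|=x\ge x_0$, and let $Z$ separate $A$ from $B$ outside $S$.

Since $\rho^{-q}\le\Delta^{-\Delta}\le\sigma$, we have $\kappa_q<x\le s=\kappa_0$. Choose $j<q$ with $\kappa_{j+1}<x\le\kappa_j$. Then $\kappa_j\le\rho\kappa_{j+1}$, so $t_j\le\rho^2x$.

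Suppose first that both $A$ and $B$ have at least $x/2$ vertices in $P_{t_j}$. Then the six grids at scale $j$ are present. If $Z$ had fewer than $x/2$ vertices in one of them, it would miss a column belonging to $A$, a column belonging to $B$, and a row. These would join $A$ to $B$. Hence $|Z|\ge6\cdot x/2=3x$.

Otherwise, one of the sets, say $B$, has $y=\lceil x/2\rceil\ge y_0$ vertices in $L_{t_j}$, where $t_j\le2\rho^2y$. Apply Proposition 16 to these vertices and to any $y$ vertices of $A$. More than $\eta N\ge6y\ge3x$ cells are hit by both sets. Each such cell gives a path from $A$ to $B$ through the gadget vertices whose points lie in that cell. These paths have disjoint interiors, so again $|Z|\ge3x$.

Therefore $w^*\ge s-6y_0\ge s-6\sigma s-6\eta-6$. Finally, $r\ge\Delta/2$ for large $\Delta$, and $\Delta^{6q}\le e^{6\Delta}\Delta^6$. Hence
$$\sigma\le\Delta^{15}(4\eta/\Delta)^\Delta\Delta^{6q}\le\Delta^{21}(4e^6\eta/\Delta)^\Delta.$$
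This gives the stated bound for a suitable $C$. ∎

**Proof of Corollary 18.** (1) Let $\delta=(C\ln^2\Delta/\Delta)^\Delta$. Theorem 8, and Theorem 14 with $s\to\infty$, give
$$1+(2^{29}\Delta)^{-\Delta}\le\gamma(\Delta)\le\frac1{1-\delta}$$
for large $\Delta$. Both sides are $1+\Delta^{-(1+o(1))\Delta}$.

(2) For $\Delta=\lfloor\alpha\ln W/\ln\ln W\rfloor$, both $(2^{29}\Delta)^{-\Delta}$ and $\delta$ equal $W^{-\alpha+o(1)}$. Theorem 8 gives the lower bound. For large $W$, Theorem 14 with $s=2W$ gives a graph with $w^*\ge W$ and $m^*-w^*\le W^{1-\alpha+o(1)}+O(\log W)$. ∎

**Proof of Proposition 20.** Let $H$ be the bipartite graph on $U\cup\mathcal C$ whose edges are the pairs counted in Definition 19. It is a minor of $G$. If $G$ is planar, then $H$ is bipartite and planar, so it has at most $2|V(H)|$ edges.

For the second claim we use two theorems. A graph of average degree at least $4c$ has a $c$-connected subgraph [18]. In a $10p$-connected graph, any $p$ disjoint pairs of vertices can be joined by $p$ disjoint paths [19].

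Suppose that $H$ has more than $10h^2|V(H)|$ edges. Then it has a $5h^2$-connected subgraph $H'$, whose minimum degree is at least $5h^2$. Choose $h$ vertices of $H'$ in $U$, and choose $h-1$ neighbors of each, all distinct. Deleting the $h$ chosen vertices leaves a $10\binom h2$-connected graph. Linking the neighbors in pairs yields a subdivision of $K_h$ in $H$ with all its branch vertices in $U$.

Each member of $\mathcal C$ that is used is an interior vertex of exactly one path, and can be replaced by a path within that member. So $G$ contains a subdivision of $K_h$. ∎

**Proof of Proposition 21** (merging). Build a graph $H$ on $L$, starting with no edges and examining the members of $\mathcal C$ in turn. If $C$ has two neighbors in $L$ that are not yet joined in $H$, join one such pair and call $C$ *used*.

Every subgraph of $H$ with $p$ vertices has at most $2ap$ edges. To see this, partition its vertices into $U$ and $U'$ so that at least half of the edges cross. Enlarge each vertex of $U'$ by the used sets of its crossing edges. The enlarged sets are connected and pairwise disjoint, and they avoid $U$. By Definition 19, there are at most $ap$ crossing edges.

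Consequently, at most $2a|L|$ sets are used, and $L$ can be ordered so that each vertex has at most $4a$ later neighbors in $H$. The neighbors in $L$ of an unused set form a clique of $H$. Merge each unused set with its earliest neighbor in $L$, and leave each used set alone.

This gives at most $(2a+1)|L|$ connected sets. The $|L|$ sets that contain a vertex of $L$ have $|Q_D|\le4a+1$. The used sets have $|Q_D|\le\theta$, and by Definition 19 they contribute at most $a(2a+1)|L|$ in total. The sum is at most $(2a^2+5a+1)|L|\le5a^2|L|$. ∎

**Proof of Theorem 22** ($a$-sparse graphs). Let $g=d-w^*+i\ge1$, and suppose that $w^*>a^{201a}g$. Put
$$J=8a,\qquad\lambda_j=a^{14j}g,\qquad\theta_j=\frac{\lambda_j}{32a}\qquad(0\le j\le J),$$
and let $U=P_{\lambda_J}$. Then $\theta_j\ge\max(i,4a+1)$ for $j\ge1$, and
$$|U|\ge s/2\ge\max\big(512a^3,(2a+1)\lambda_J\big).$$

*Marks.* For $j\ge1$, call a connected subset of $V\setminus S$ *$j$-heavy* if it has more than $\theta_j$ neighbors in $L_{\lambda_j}$. If $p$ such sets are pairwise disjoint, then $p\theta_j\le a(\lambda_j+p)$. Since $\theta_j\ge2a$, this gives $p\le64a^2$.

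Build $M_j$ greedily. Among the $j$-heavy sets $C$ for which $\mathcal T_C$ avoids the current $M_j$, choose one whose subtree has its innermost node farthest from $X_0$. Add that node to $M_j$, and repeat while possible. A subtree chosen later cannot meet one chosen earlier, since it would then contain the innermost node of the earlier one. The chosen sets are therefore disjoint. So $|M_j|\le64a^2$, and every $j$-heavy set meets the key of a node of $M_j$.

Every node of $M_j$ has level below $\lambda_j$. Otherwise its subtree $\mathcal T_C$ would lie in one component of nodes of level at least $\lambda_j$. All neighbors of $C$ occur in keys of $\mathcal T_C$, so by Proposition 12(3), $C$ would have at most $i\le\theta_j$ neighbors in $L_{\lambda_j}$.

Apply Proposition 13 to $\bigcup_jM_j$, obtaining $Z_0$ with $|Z_0|\le512a^3i$. For $j\ge1$, let $Z_j$ be the union of $Z_0$ and the sets $K(Y)\setminus S$ over all $Y\in M_j$ with $\ell(Y)<\lambda_{j-1}$. By Proposition 12(1),
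$$|Z_j|+s-w^*-1\le512a^3g+64a^2\lambda_{j-1}\le544a^3\lambda_{j-1}<\lambda_j/2. \tag{3}$$

*Scales.* Let $\mathcal H_j$ be the family of $j$-heavy components of $G-S-Z_j$. For $C\in\mathcal H_j$, the subtree $\mathcal T_C$ lies in one zone and contains a node of $M_j$. Since $C$ avoids $Z_j$, the level of that node lies in $[\lambda_{j-1},\lambda_j)$. Members of different families $\mathcal H_j$ therefore have their subtrees in different zones, and so they are disjoint.

The families have at most $512a^3\le|U|$ members altogether. By Definition 19, they form at most $2a|U|$ adjacent pairs with $U$. Hence, for some $j$, at most $|U|/4$ vertices of $U$ have a neighbor in a member of $\mathcal H_j$. Fix this $j$, and write $\lambda=\lambda_j$ and $\theta=\theta_j$.

*The separation.* Apply Proposition 21 to $L_\lambda$ and to the components of $G-S-Z_j$ that are not $j$-heavy and have a neighbor in $L_\lambda$. The resulting sets $D$ avoid $U$ and number at most $|U|$. By Definition 19, at most $|U|/4$ vertices of $U$ are adjacent to more than $8a$ of them. So at least $s/4$ vertices of $U$ are adjacent to no member of $\mathcal H_j$ and to at most $8a$ sets $D$.

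Give $D$ weight $|Q_D|$, and pack these sets into groups, closing a group when its weight reaches $\theta$. There are at most $160a^3+1<a^{11}$ groups, each of weight at most $2\theta$. There are thus at most $a^{88a}$ choices of at most $8a$ groups. Among the vertices just found, some set $A$ of size at least $s/(4a^{88a})\ge\lambda_J$ is adjacent only to sets $D$ in one such choice.

Let $B$ be obtained from $L_\lambda$ by removing $Q_D$ for all $D$ in those groups. Then $|B|\ge\lambda-16a\theta=\lambda/2$.

Consider a path from $u\in A$ to $v\in L_\lambda$ with no interior vertex in $S\cup Z_j$. Either it is an edge, or its interior lies in one component of $G-S-Z_j$, which is not $j$-heavy by the choice of $A$. In both cases $v\in Q_D$ for some $D$ adjacent to $u$, so $v\notin B$. Thus $Z_j$ separates $A$ from $B$ outside $S$. By (3), this contradicts Proposition 10. ∎

## References

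[1] R. Dechter, R. Mateescu, AND/OR search spaces for graphical models, Artificial Intelligence 171 (2007) 73–106.

[2] E.C. Freuder, M.J. Quinn, Taking advantage of stable sets of variables in constraint satisfaction problems, in: Proceedings of IJCAI'85, 1985, pp. 1076–1078.

[3] H.L. Bodlaender, J.R. Gilbert, H. Hafsteinsson, T. Kloks, Approximating treewidth, pathwidth, frontsize, and shortest elimination tree, Journal of Algorithms 18 (1995) 238–255.

[4] H. Gruber, On balanced separators, treewidth, and cycle rank, arXiv:1012.1344.

[5] K. Kawarabayashi, B. Rossman, A polynomial excluded-minor approximation of treedepth, Journal of the European Mathematical Society 24 (2022) 1449–1470.

[6] W. Czerwiński, W. Nadara, M. Pilipczuk, Improved bounds for the excluded-minor approximation of treedepth, arXiv:1904.13077.

[7] A. Bar-Noy, P. Cheilaris, M. Lampis, V. Mitsou, S. Zachos, Ordered coloring of grids and related graphs, Theoretical Computer Science 444 (2012) 40–51.

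[8] P.D. Seymour, R. Thomas, Graph searching and a min-max theorem for tree-width, Journal of Combinatorial Theory, Series B 58 (1993) 22–33.

[9] P. Bellenbaum, R. Diestel, Two short proofs concerning tree-decompositions, Combinatorics, Probability and Computing 11 (2002) 541–547.

[10] J. Radhakrishnan, A. Ta-Shma, Bounds for dispersers, extractors, and depth-two superconcentrators, SIAM Journal on Discrete Mathematics 13 (2000) 2–24.

[11] R. Mateescu, R. Dechter, A comparison of time-space schemes for graphical models, in: Proceedings of IJCAI'07, 2007.

[12] K. Deeds, T.C. Merkl, R. Pichler, D. Suciu, The space-time complexity of sum-product queries, arXiv:2509.11920.

[13] J. Gajarský, P. Hliněný, J. Obdržálek, S. Ordyniak, F. Reidl, P. Rossmanith, F. Sánchez Villaamil, S. Sikdar, Kernelization using structural parameters on sparse graph classes, Journal of Computer and System Sciences 84 (2017) 219–242.

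[14] J.A. Ellis, I.H. Sudborough, J.S. Turner, The vertex separation and search number of a graph, Information and Computation 113 (1994) 50–79.

[15] G. Perarnau, O. Serra, On the tree-depth of random graphs, arXiv:1104.2132.

[16] L.-H. Chen, F. Reidl, P. Rossmanith, F. Sánchez Villaamil, Width, depth and space, arXiv:1607.00945.

[17] B. Komarath, A. Pandey, C.S. Rahul, Graph homomorphism polynomials: Algorithms and complexity, arXiv:2011.04778.

[18] W. Mader, Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg 37 (1972) 86–97.

[19] R. Thomas, P. Wollan, An improved linear edge bound for graph linkages, European Journal of Combinatorics 26 (2005) 309–324.
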